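# Wavelet-Based Discrimination for an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear wavelet classifier built from a compactly supported, Hölder continuous scaling function on $\mathbb R^d$, with no assumption on the design distribution. For levels tending to infinity, we give a necessary and sufficient condition for consistency under every regression function, and show that it implies strong consistency. A local choice of the level, based on the covariates alone, makes the classifier strongly consistent for every distribution. One global level does not suffice. When it is selected on a validation sample, the worst limiting excess error over designs of dimension $\theta$ has exact order $\min(\theta,d-\theta)$.

KEY WORDS: Discrimination, Wavelets, Universal consistency, Local dimension.

## 1 Introduction

In discrimination, a labeled training sample is used to assign a new vector of covariates to class "0" or class "1." The distribution of the covariates, called the *design*, is seldom under the statistician's control. Covariates may be partly discrete or tied together by exact relations, and then they have no density. One would like a classifier to approach the smallest possible error in these situations too.

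This paper concerns the wavelet classifier of Chang, Kim, and Vidakovic (2003). Their main theorem gives consistency in the mean for designs with a bounded, compactly supported density. The $L_1$-consistency of wavelet density estimates (Chacón and Rodríguez-Casal, 2005) extends this conclusion to all densities, and we know of no earlier result for this rule that goes further. Monnier (2012) obtains fast rates for a local least squares wavelet rule when the density is bounded above and below on its support. Kohler (2003) treats general designs with bases adapted to the sample. In view of Kohler's work, Chang, Kim, and Vidakovic suspected that standard wavelets could be suboptimal for very non-uniform designs.

We drop the density altogether. For every compactly supported, Hölder continuous orthonormal scaling function we prove the following.

- Theorem 1 characterizes the designs and level sequences $J\to\infty$ for which the raw classifier is consistent under every regression function.
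- Theorem 2 shows that discarding some details locally, over a growing range of levels, gives strong consistency for **every** distribution. When a density exists, the modified rule asymptotically coincides with the raw one.
- Theorems 3 and 4 show that, with a validated global level, the worst limiting excess error of the raw rule over designs of dimension $\theta$ has order $\min(\theta,d-\theta)$. For $0<\theta<d$, even an oracle choice of the level can be inconsistent.

Section 2 fixes notation. Section 3 introduces the classifiers and states the consistency results. Section 4 treats the empirical choice of the level. All proofs are in the Appendices.

## 2 The Bayes Classification Problem

Let $(X,Y)$ take values in $\mathbb R^d\times\{0,1\}$. Its distribution is specified by the design $\mu$, which is the law of $X$, and the regression function $\eta(x)=P(Y=1\mid X=x)$. Put $\zeta=2\eta-1$.

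The error $L(g)=P(g(X)\ne Y)$ attains its minimum $L^*$ at $g^*=\mathbf 1(\zeta>0)$, and

$$L(g)-L^*=\int|\zeta|\,\mathbf 1(g\ne g^*)\,d\mu. \tag{1}$$

Let $D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ consist of independent copies of $(X,Y)$, and write $Z_i=2Y_i-1$. A rule $g_n$ based on $D_n$ has error $L_n=P(g_n(X)\ne Y\mid D_n)$. It is *consistent* if $EL_n\to L^*$, and *strongly consistent* if $L_n\to L^*$ almost surely.

Nearest neighbor, histogram, and nonnegative kernel rules can be consistent for all distributions. See Stone (1977), Devroye and Krzyżak (1989), and the monograph of Devroye, Györfi, and Lugosi (1996). Those rules give each observation a nonnegative vote. The wavelet rule does not, and this is the difficulty addressed here.

## 3 Wavelet Based Classifiers

Series classifiers go back to work such as Van Ryzin (1966) and Greblicki and Pawlak (1982), where consistency is deduced from that of density estimates. We work instead with the kernel of the expansion.

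Throughout, $|\cdot|$ is the maximum norm and levels are nonnegative integers. We assume that $\phi:\mathbb R^d\to\mathbb R$ generates an orthonormal MRA, has compact support, is Hölder continuous of some order $s\in(0,1]$, and is normalized so that $\sum_{k\in\mathbb Z^d}\phi(x-k)=1$. Tensor products of Daubechies, Symmlet, and Coiflet scaling functions qualify, except for Haar, whose classifier is the histogram rule.

Fix an integer $R$ such that $\phi(x)=0$ for $|x|\ge R/2$. Let $\phi_{j,k}(x)=2^{jd/2}\phi(2^jx-k)$ and

$$H(x,y)=\sum_k\phi(x-k)\phi(y-k),\qquad H_j(x,y)=H(2^jx,2^jy).$$

With $\hat c^n_{J,k}=n^{-1}\sum_iZ_i\phi_{J,k}(X_i)$, the *raw* classifier is $\hat g_{n,J}=\mathbf 1(\hat\alpha_{n,J}>0)$, where

$$\hat\alpha_{n,J}(x)=\sum_k\hat c^n_{J,k}\phi_{J,k}(x)=\frac{2^{Jd}}n\sum_{i=1}^nZ_iH_J(x,X_i).$$

Its error is denoted by $\hat L_n(J)$. Let $B_j(x)=\{y:|y-x|\le R2^{-j}\}$, and for $x$ in the support of $\mu$ define

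$$M_j(x)=\mu(B_j(x)),\qquad \rho_j(x)=\frac1{M_j(x)}\int H_j(x,y)\,\mu(dy).$$

Thus $\rho_j(x)$ is the average weight of a vote cast near $x$. It can be negative.

**Theorem 1** *Let $\mu$ be any design and let $J=J(n)\to\infty$. The following are equivalent.*

*(a) For every $\eta$, the classifier $\hat g_{n,J}$ is consistent.*

*(b) For every $\eta$ and $t>0$ there is $c>0$ such that $P(\hat L_n(J)-L^*>t)\le e^{-cn}$ for all large $n$. In particular, $\hat g_{n,J}$ is strongly consistent.*

*(c) Both of the following hold:*

$$nM_J(X)\to\infty\quad\text{in probability}, \tag{2}$$

$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \mu\{\rho_J<\varepsilon\}=0. \tag{3}$$

Let $K$ be the number of $k$ with $\mu\{\phi_{J,k}\ne0\}>0$, that is, the number of coefficients that can be nonzero.

**Corollary 1** *Let $\mu$ be any mixture of an absolutely continuous and a discrete distribution. If $J\to\infty$ and either $K/n\to0$ or $2^{Jd}/n\to0$, then (b) holds.*

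**Remark.** Theorem 1 of Chang, Kim, and Vidakovic (2003) is statement (a) for a bounded, compactly supported density.

Condition (3) can fail for singular continuous designs, as Section 4 shows. However, it cannot fail at most points at many consecutive levels at once, and this suggests a regularization. Estimate $\rho_j$ by

$$\hat\rho_{n,j}(x)=\frac{\sum_iH_j(x,X_i)}{\sum_i\mathbf 1(X_i\in B_j(x))},\qquad 0/0=0.$$

Given $J_0<J$, let $\hat\jmath(x)$ be the largest $j\in\{J_0,\dots,J\}$ such that

$$\hat\rho_{n,j}(x)\ge\tfrac12\max_{J_0\le i\le J}\hat\rho_{n,i}(x),$$

and let $\hat\jmath(x)=J$ if there is none. The *regularized* classifier is

$$\tilde g_n(x)=\mathbf 1\big(\hat\alpha_{n,\hat\jmath(x)}(x)>0\big).$$

At the point $x$, it keeps the details of levels $J_0,\dots,\hat\jmath(x)-1$ and discards the finer ones. Unlike soft thresholding, this regularization uses neither the labels nor a threshold parameter.

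**Theorem 2** *If*

$$J_0\to\infty,\qquad J-J_0\to\infty,\qquad 2^{Jd}/n\to0,$$

*then $\tilde g_n$ is strongly consistent for every distribution of $(X,Y)$. If $\mu$ has a density, then also $\mu\{\hat\jmath\ne J\}\to0$ almost surely.*

Theorem 1 and its corollary are proved in Appendix A, and Theorem 2 in Appendix B.

## 4 Implementation with One Global Level

In practice the level is often chosen by minimizing an empirical error. Let $(X'_i,Y'_i)$, $i\le m$, be further independent copies of $(X,Y)$, and let $\hat J$ minimize

$$\hat L_n(j,m)=\frac1m\sum_{i=1}^m\mathbf 1\big(\hat g_{n,j}(X_i')\ne Y_i'\big)$$

over $0\le j\le\log_2n$.

### 4.1 A Bound for Every Design

The lower and upper local dimensions of $\mu$ are

$$\underline D(x)=\liminf_{j\to\infty}\frac{-\log_2M_j(x)}j,\qquad \overline D(x)=\limsup_{j\to\infty}\frac{-\log_2M_j(x)}j .$$

They satisfy $0\le\underline D\le\overline D\le d$ $\mu$-a.e. We say that $\mu$ has *dimension* $\theta$ if both equal $\theta$ $\mu$-a.e. Put

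$$\kappa(\mu)=\int\min\{\overline D,\ d-\underline D\}\,d\mu .$$

**Theorem 3** *Let $m/\log n\to\infty$. There is a constant $C$, depending only on $\phi$, such that for every distribution of $(X,Y)$,*

$$\limsup_{n\to\infty}\hat L_n(\hat J)-L^*\le C\kappa(\mu)\quad\text{almost surely.}$$

*If $\kappa(\mu)=0$, there is also a set of levels of asymptotic density one, not depending on $\eta$, such that Theorem 1(b) holds for every sequence $J\to\infty$ in that set with $2^{Jd}/n\to0$.*

In particular, the validated rule is strongly consistent for all designs of dimension $0$ or $d$, singular continuous ones included.

### 4.2 Example: Cantor-Type Designs

The bound has the right order for every dimension and every admissible $\phi$.

**Theorem 4** *(a) There is $c>0$, depending only on $\phi$, with the following property. For each $\theta\in(0,d)$ there is a distribution with $L^*=0$ and a compactly supported design of dimension $\theta$ such that*

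$$\liminf_{n\to\infty}\ \inf_{J\ge0}\hat L_n(J)\ge c\min(\theta,d-\theta)\quad\text{almost surely.}$$

*The two classes are equally likely and their supports are a positive distance apart.*

*(b) For $\theta\in\{0,d\}$ and each nonrandom sequence $J\to\infty$, the rule $\hat g_{n,J}$ is inconsistent for some distribution whose design has dimension $\theta$.*

**Remark.** By (a), the dependence of the level on $x$ in Theorem 2 cannot be removed. By (b), the validated level in Theorem 3 cannot be replaced by a sequence fixed in advance. Theorem 4 concerns the raw rule, and we claim no lower bound for soft thresholding.

Theorems 3 and 4 are proved in Appendices C and D.

## 5 Appendices

### 5.1 A. Proofs of Consistency

The kernel $H$ is symmetric and unchanged by a common integer shift of its arguments. There are constants $A\ge1$ and $b>0$, and an integer $r\ge0$, such that

$$\sum_k|\phi(x-k)\phi(y-k)|\le A\,\mathbf 1(|x-y|<R),\qquad |H(x,y)-H(x',y)|\le A|x-x'|^s, \tag{4}$$

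$$\int H(x,y)\,dy=1,\qquad H(x,y)\ge b\quad\text{for }|x-y|\le2^{-r}. \tag{5}$$

For the last property, note that $H(x,x)\ge R^{-d}$ by the Cauchy–Schwarz inequality, and use (4).

If a set $F$ has diameter at most $R2^{-j}$, then $M_j\ge\mu(F)$ on $F$, so $\int_FM_j^{-1}d\mu\le1$. Covering by such sets gives, for every point $y$ and bounded cube $T$,

$$\int_{B_j(y)}\frac{d\mu}{M_j}\le2^d,\qquad\int_T\frac{d\mu}{M_j}\le C_T2^{jd},\qquad\int\frac{d\mu}{M_J}\le K. \tag{6}$$

By Markov's inequality, either $K/n\to0$ or $2^{Jd}/n\to0$ therefore implies (2), for every design.

We use two standard results.

- *Bounded differences* (McDiarmid, 1989). Suppose a function of $n$ independent variables changes by at most $C/n$ when one variable is replaced. Then a deviation from its mean by more than $t$ in a given direction has probability at most $\exp(-2nt^2/C^2)$.
- *Differentiation of measures* (Wheeden and Zygmund, 1977, Chapter 10). For every design $\mu$,
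$$\beta_j(x):=\frac1{M_j(x)}\int_{B_j(x)}|\zeta(y)-\zeta(x)|\,\mu(dy)\to0\quad\mu\text{-a.e.}$$

The first lemma follows the covering and concentration method of Devroye and Krzyżak (1989).

**Lemma 1** *Let $F_j$ be measurable with $|F_j(x;u,v)|\le A\,\mathbf 1(u\in B_j(x))$, and put*

$$U_{n,j}(x)=\frac1{M_j(x)}\Big|\frac1n\sum_iF_j(x;X_i,Y_i)-EF_j(x;X,Y)\Big| .$$

*(i) Under (2), for each $t>0$ there is $c>0$ such that $P(\int U_{n,J}\,d\mu>t)\le e^{-cn}$ for large $n$.*

*(ii) If $2^{Jd}/n\to0$, then almost surely $\max_{j\le J}U_{n,j}\to0$ in $\mu$-measure.*

**Proof.** The first and second moments of $F_j$ give $EU_{n,j}(x)\le A\min\{2,(nM_j(x))^{-1/2}\}$. Under (2), therefore, $E\int U_{n,J}\,d\mu\to0$. By (6), replacing one observation changes the integral of $U_{n,j}$ over any set by at most $2^{d+1}A/n$. The bounded differences inequality proves (i).

For a bounded cube $T$, (6) and Cauchy–Schwarz give

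$$E\sum_{j\le J}\int_TU_{n,j}\,d\mu\le A\sum_{j\le J}(C_T2^{jd}/n)^{1/2}\to0 .$$

The sum has bounded differences $O((J+1)/n)=O(n^{-1}\log n)$, so its deviation probabilities are summable in $n$. Hence it tends to zero almost surely. Exhausting $\mathbb R^d$ by a sequence of cubes proves (ii). □

Take $F_j(x;u,v)=(2v-1)H_j(x,u)$. Then

$$\Delta_{n,j}(x):=\Big|\frac{\hat\alpha_{n,j}(x)}{2^{jd}M_j(x)}-\zeta(x)\rho_j(x)\Big|\le U_{n,j}(x)+A\beta_j(x). \tag{7}$$

For $\varepsilon>0$, a comparison of signs shows that

$$\rho_j(x)\ge\varepsilon\ \text{ and }\ \hat g_{n,j}(x)\ne g^*(x)\quad\Longrightarrow\quad|\zeta(x)|\le\Delta_{n,j}(x)/\varepsilon. \tag{8}$$

With (1), this gives

$$\hat L_n(j)-L^*\le\mu\{\rho_j<\varepsilon\}+\frac1\varepsilon\int(U_{n,j}+A\beta_j)\,d\mu. \tag{9}$$

**Proof of Theorem 1.** Assume (c), and choose $\varepsilon$ with $\limsup_n\mu\{\rho_J<\varepsilon\}<t/2$. Since $\int\beta_J\,d\mu\to0$, statement (b) follows from (9) and Lemma 1(i). Clearly (b) implies (a).

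Assume (a). If (2) fails, there are $u,\delta>0$ with $\mu\{nM_J\le u\}\ge\delta$ for infinitely many $n$. Take $\eta\equiv1$, so that $L^*=0$. The rule errs at $x$ whenever $B_J(x)$ contains no observation. Hence $E\hat L_n(J)\ge\delta(1-u/n)^n$ infinitely often, a contradiction. So (2) holds.

Suppose that (3) fails. Then there are $\delta>0$ and $n_1<n_2<\cdots$ such that, with $j_k=J(n_k)$,

$$\mu\{\rho_{j_k}<4^{-k}\}\ge\delta .$$

Let $Q_k(x)$ be the half-open dyadic cube of side $2^{-j_k-r}$ containing $x$. Each $B_{j_k}(y)$ meets at most $C_0=(2^{r+1}R+1)^d$ such cubes. By Fubini's theorem,

$$\int\frac{M_{j_k}(x)}{\mu(Q_k(x))}\,\mu(dx)\le C_0 .$$

Put $\gamma=\delta/(4C_0)$. By Markov's inequality and (2), there are $u_k\to\infty$ such that

$$G_k=\{x:\ \rho_{j_k}(x)<4^{-k},\ \ \mu(Q_k(x))\ge\gamma M_{j_k}(x),\ \ n_kM_{j_k}(x)\ge u_k\}$$

has measure at least $\delta/2$ for large $k$.

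We now choose the regression function at random. Let $\xi_k$ be constant on each dyadic cube of side $2^{-j_k-r}$, its values being fair signs that are independent over cubes and over $k$. Set

$$\zeta=\tfrac12+\sum_{k\ge1}2^{-k-2}\xi_k\in[\tfrac14,\tfrac34].$$

For $x\in G_k$,

$$\int H_{j_k}(x,y)\zeta(y)\,\mu(dy)=\tfrac12\rho_{j_k}(x)M_{j_k}(x)+2^{-k-2}\xi_k(x)\int_{Q_k(x)}H_{j_k}(x,y)\,\mu(dy)+S,$$

where $S$ is symmetric and independent of $\xi_k(x)$. With probability at least $1/4$ we have $\xi_k(x)=-1$ and $S\le0$. On this event, (5) bounds the display by $(4^{-k}/2-2^{-k-2}b\gamma)M_{j_k}(x)$, which is negative for large $k$.

Given such a $\zeta$, the sum $\sum_{i\le n_k}Z_iH_{j_k}(x,X_i)$ has negative mean and i.i.d. terms bounded by $A$. Its variance is at least

$$n_k\int(1-\zeta(y)^2)H_{j_k}(x,y)^2\,\mu(dy)\ge\tfrac7{16}b^2\gamma u_k\to\infty .$$

By the Berry–Esseen theorem, the sum is nonpositive with probability at least $1/4$ for large $k$, uniformly in such $x$ and $\zeta$.

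By (1), the average of $E\hat L_{n_k}(j_k)-L^*$ over $\zeta$ is therefore at least $(\delta/2)4^{-3}$ for large $k$. By the reverse Fatou lemma, some realization of $\zeta$ has $\limsup_k(E\hat L_{n_k}(j_k)-L^*)>0$. This contradicts (a). □

**Proof of Corollary 1.** Condition (2) was verified after (6).

Let $f$ be the density of the absolutely continuous part of $\mu$. With respect to that part, almost every $x$ is a Lebesgue point of $f$ with $f(x)>0$ at which the discrete part has derivative zero. At such a point, (4) and (5) give

$$2^{jd}\int H_j(x,y)\,\mu(dy)\to f(x),\qquad 2^{jd}M_j(x)\to(2R)^df(x).$$

Therefore

$$\rho_j(x)\to(2R)^{-d}. \tag{10}$$

At an atom $x$, we have $M_j(x)\to\mu\{x\}$, so $\liminf_j\rho_j(x)\ge b$. Thus $\liminf_j\rho_j>0$ $\mu$-a.e., and (3) follows. □

### 5.2 B. Positivity Across Levels

For a positive measure $\sigma$, let $\mathcal E(\sigma)=\iint\mathbf 1(|x-y|\le R)\,\sigma(dx)\sigma(dy)$. The positive combination of translates of $\phi$ used in the next proof is an idea of Walter and Shen (1999).

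**Lemma 2** *There is $c_1>0$, depending only on $\phi$, such that $\iint H\,d\sigma\,d\sigma\ge c_1\mathcal E(\sigma)$ for every positive measure $\sigma$ with $\mathcal E(\sigma)<\infty$.*

**Proof.** Put $\sigma_l=\sigma(l+[0,1)^d)$ and $a_k=\int\phi(x-k)\,\sigma(dx)$. Then

$$\sum_l\sigma_l^2\le\mathcal E(\sigma)\le(2R+1)^d\sum_l\sigma_l^2,\qquad\iint H\,d\sigma\,d\sigma=\sum_ka_k^2,$$

where (4) justifies Fubini's theorem.

Let $\Phi(x)=\sum_ke^{-\gamma|k|}\phi(x-k)$. Since the translates of $\phi$ sum to one, a small $\gamma>0$ gives

$$|e^{\gamma|x|}\Phi(x)-1|\le(e^{\gamma R}-1)\sup_z\sum_k|\phi(z-k)|\le\tfrac12 .$$

So $\Phi>0$ everywhere, and $\Phi\ge e^{-\gamma}/2$ on $[0,1)^d$. As the $\sigma_l$ are bounded, we may integrate term by term:

$$\sigma_l\le2e^\gamma\int\Phi(x-l)\,\sigma(dx)=2e^\gamma\sum_ke^{-\gamma|k-l|}a_k .$$

Young's convolution inequality yields $\sum_l\sigma_l^2\le C\sum_ka_k^2$. □

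Applied to $\mu$ itself, Lemma 2 mainly describes the heaviest parts of the design. To reach typical points, we apply it to slowly varying reweightings of $\mu$.

**Lemma 3** *There are $\varepsilon_1>0$ and $q\in(0,1)$, depending only on $\phi$, such that for every design $\mu$ and all $j_0\ge0$, $N\ge1$,*

$$\mu\Big\{\max_{j_0\le j<j_0+N}\rho_j<\varepsilon_1\Big\}\le q^N .$$

**Proof.** Fix $\delta\in(0,1]$ with $A(\cosh\delta-1)\le c_1/2$. For all $x\in\mathbb R^d$ define

$$W_j(x)=\int e^{-\delta2^j|x-y|/R}\,\mu(dy),\qquad\tau_j(x)=\frac1{W_j(x)}\int H_j(x,y)\,\mu(dy).$$

Then $M_j\le3W_j$, $|\tau_j|\le3A$, and $|\log W_j(x)-\log W_j(y)|\le\delta2^j|x-y|/R$.

*Step 1: regularity.* There is $C_1$, depending only on $\phi$, such that

$$|\tau_j(x)-\tau_j(y)|\le C_1(2^j|x-y|)^s\qquad\text{for }y\in B_j(x). \tag{11}$$

Indeed, let $u=2^j|x-y|\le R$. The numerators of $\tau_j(x)$ and $\tau_j(y)$ differ by at most

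$$Au^s\mu\{z:|z-x|\le2R2^{-j}\}\le Ae^2u^sW_j(x).$$

So the left side of (11) is at most $Ae^2u^s+3A(e^{u/R}-1)$.

*Step 2: weighted positivity.* Call a bounded measurable $h:\mathbb R^d\to(0,\infty)$ *$j$-slow* if $|\log h(x)-\log h(y)|\le\delta/2$ whenever $y\in B_j(x)$. We claim that there is $c_2>0$, depending only on $\phi$, such that

$$\int h\tau_j\,d\mu\ge c_2\int h\,d\mu\qquad\text{for every $j$-slow }h. \tag{12}$$

After dilating $\mu$ we may take $j=0$, and we omit the subscript. Put

$$w=(h/W)^{1/2},\qquad d\sigma=w\,d\mu,\qquad I=\int\frac{hM}W\,d\mu<\infty .$$

For $|x-y|\le R$ we have $|\log w(x)-\log w(y)|\le\delta$, so

$$w(x)w(y)\le\frac{w(x)^2+w(y)^2}2\le(\cosh\delta)\,w(x)w(y).$$

Integration over these pairs gives $\mathcal E(\sigma)\le I\le2\mathcal E(\sigma)$. By the symmetry of $H$ and Lemma 2,

$$\begin{aligned}\int h\tau\,d\mu&=\iint H(x,y)\frac{w(x)^2+w(y)^2}2\,\mu(dx)\mu(dy)\\&\ge\big(c_1-A(\cosh\delta-1)\big)\mathcal E(\sigma)\ \ge\ \frac{c_1}4I .\end{aligned}$$

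It remains to bound $I$ from below. Chaining along a segment gives $h(x)\le h(y)\exp(\delta/2+\delta|x-y|/(2R))$ for all $x,y$. Hence

$$\int\frac{hW}M\,d\mu\le e^{\delta/2}\int h(y)\int\frac{e^{-\delta|x-y|/(2R)}}{M(x)}\,\mu(dx)\,\mu(dy)\le C_2\int h\,d\mu .$$

In the last step we split the inner integral into unit cubes, on each of which $\int M^{-1}d\mu\le1$. Thus $C_2$ depends only on $\phi$. By Cauchy–Schwarz, $(\int h\,d\mu)^2\le I\cdot C_2\int h\,d\mu$. This proves (12) with $c_2=c_1/(4C_2)$. Taking $h=1$ shows that $c_2\le3A$.

*Step 3: iteration.* Choose $0<t\le1/(6A)$ with $2tC_1R^s/(2^s-1)\le\delta/2$. Put

$$h_{j_0}=1,\qquad h_{j+1}=h_j\,(1-t\tau_j).$$

All factors lie in $[1/2,3/2]$. For $y\in B_j(x)$, (11) gives

$$|\log h_j(x)-\log h_j(y)|\le2tC_1\sum_{i<j}(R2^{i-j})^s\le\delta/2 .$$

So $h_j$ is $j$-slow, and (12) yields $\int h_{j+1}\,d\mu\le(1-tc_2)\int h_j\,d\mu$. Consequently $\int h_{j_0+N}\,d\mu\le(1-tc_2)^N$.

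Let $\varepsilon_1=c_2/6$. On the set in the statement, $\tau_j=\rho_jM_j/W_j\le c_2/2$ at all $N$ levels, so $h_{j_0+N}\ge(1-tc_2/2)^N$. Markov's inequality proves the lemma with $q=(1-tc_2)/(1-tc_2/2)$. □

**Proof of Theorem 2.** Apply Lemma 1(ii) to the three functions $(2v-1)H_j(x,u)$, $H_j(x,u)$, and $\mathbf 1(u\in B_j(x))$. Use also (7), the bound $|\rho_j|\le A$, and the fact that $\sup_{j\ge J_0}\beta_j\to0$ $\mu$-a.e. It follows that, almost surely,

$$\omega_n:=\max_{J_0\le j\le J}\big(\Delta_{n,j}+|\hat\rho_{n,j}-\rho_j|\big)\to0\quad\text{in $\mu$-measure.}$$

Let $0<t\le\varepsilon_1/6$. Suppose that $\omega_n(x)\le t$ and $\max_{J_0\le j\le J}\rho_j(x)\ge\varepsilon_1$. Then $\max_j\hat\rho_{n,j}(x)\ge5\varepsilon_1/6>0$, so some level satisfies the inequality defining $\hat\jmath(x)$, and

$$\rho_{\hat\jmath(x)}(x)\ge\frac{5\varepsilon_1}{12}-\frac{\varepsilon_1}6=\frac{\varepsilon_1}4 .$$

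By (1), (8), and Lemma 3,

$$L(\tilde g_n)-L^*\le q^{J-J_0}+\mu\{\omega_n>t\}+4t/\varepsilon_1 .$$

Let $n\to\infty$ and then $t\to0$.

If $\mu$ has a density, (10) shows that almost surely $\max_{J_0\le j\le J}|\hat\rho_{n,j}-(2R)^{-d}|\to0$ in $\mu$-measure. Wherever this maximum is at most $(2R)^{-d}/3$, the level $J$ is selected. □

### 5.3 C. Proof of the Dimension Bound

A measure of nearly full dimension is nearly uniform at most scales. This principle underlies the local entropy averages of Hochman and Shmerkin (2012) and Sahlsten, Shmerkin, and Suomala (2013). We derive the form we need from a Kakutani-type martingale and the standard one-third shift of dyadic grids.

**Lemma 4** *There are $\varepsilon_2>0$ and $C$, depending only on $\phi$, such that for every design $\mu$ and $\mu$-a.e. $x$,*

$$\limsup_{N\to\infty}\frac1N\#\{j<N:\rho_j(x)<\varepsilon_2\}\le C\min\{\overline D(x),\ d-\underline D(x)\}.$$

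**Proof.** *The bound by $\overline D$.* Choose an integer $l$ with $R2^{-l}\le2^{-r}$. By (4) and (5),

$$\rho_j\ge(A+b)\frac{M_{j+l}}{M_j}-A .$$

Thus $\rho_j<b/2$ forces $M_j/M_{j+l}>(A+b)/(A+b/2)>1$. On the other hand,

$$\sum_{j<N}\log_2\frac{M_j}{M_{j+l}}\le-l\log_2M_{N+l},$$

and all terms of the sum are nonnegative. So the levels with $\rho_j<b/2$ have upper density at most $C\overline D$.

*The bound by $d-\underline D$.* Consider the $2^d$ dyadic grids shifted by the vectors in $\{0,1/3\}^d$. On the line, the endpoints of the two grids at level $i\ge0$ are at least $2^{-i}/3$ apart. Fix $l_0$ with $2^{l_0}>6R$. For $j\ge l_0$, the cube $B_j(x)$ then lies in a cube of level $j-l_0$ of one of the grids.

Put $\omega=2^{-l_0d}$, and choose an integer $l_1\ge1$ with $A2^{(l_0-l_1)s}\le\omega/4$. In a fixed grid, let $Q_j(x)$ be the level-$j$ cube containing $x$, and define

$$f_j(x)=2^{jd}\mu(Q_j(x)),\qquad\lambda_j(x)=\sum_{Q'}\Big(2^{-l_1d}\frac{\mu(Q')}{\mu(Q_j(x))}\Big)^{1/2}\in(0,1].$$

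Here $Q'$ runs over the subcubes of $Q_j(x)$ of level $j+l_1$.

Under $\mu$, the conditional expectation of $(f_j/f_{j+l_1})^{1/2}$ given $Q_j$ is $\lambda_j$. Therefore, for each $0\le i<l_1$,

$$\Big(\frac{f_i}{f_{i+kl_1}}\Big)^{1/2}\prod_{0\le v<k}\lambda_{i+vl_1}^{-1},\qquad k=0,1,\dots,$$

is a positive martingale, and so is bounded in $k$ for $\mu$-a.e. $x$. Take logarithms, use $f_j\le2^{jd}M_j$, and sum over $i$. This gives

$$\limsup_{N\to\infty}\frac1N\sum_{j<N}\log_2\frac1{\lambda_j}\le\frac{l_1}2(d-\underline D)\quad\mu\text{-a.e.} \tag{13}$$

Now take a grid in which $Q=Q_{j-l_0}(x)$ contains $B_j(x)$, and write $\lambda=\lambda_{j-l_0}(x)$. By (5), the Lebesgue average of $H_j(x,\cdot)$ over $Q$ is $\omega$. By (4), its oscillation on each of the $2^{l_1d}$ subcubes $Q'$ is at most $\omega/4$. Cauchy–Schwarz gives

$$\sum_{Q'}\Big|\frac{\mu(Q')}{\mu(Q)}-2^{-l_1d}\Big|\le2\sqrt{1-\lambda^2}.$$

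Hence

$$\frac1{\mu(Q)}\int H_j(x,y)\,\mu(dy)\ge\frac{3\omega}4-2A\sqrt{1-\lambda^2}.$$

Since $M_j(x)\le\mu(Q)$, the inequality $\rho_j(x)<\omega/2$ forces $\lambda^2<1-(\omega/(8A))^2$. Applying (13) to each grid, we see that such levels have upper density at most $C(d-\underline D)$.

Take $\varepsilon_2=\min(b,\omega)/2$. □

**Proof of Theorem 3.** Let $e_j=\mu\{\rho_j<\varepsilon_2\}$. Lemma 4 and the reverse Fatou lemma give

$$\limsup_{N\to\infty}\frac1N\sum_{j<N}e_j\le C\kappa(\mu). \tag{14}$$

For large $n$, put $N=\lfloor(\log_2n)/(2d)\rfloor$, and let $j_n$ minimize $e_j$ over $\sqrt N\le j<N$. Then $j_n\to\infty$, $2^{j_nd}/n\to0$, and $\limsup_ne_{j_n}\le C\kappa(\mu)$. By (9) and Lemma 1(i),

$$\limsup_n\hat L_n(j_n)-L^*\le C\kappa(\mu)\quad\text{almost surely.}$$

Hoeffding's inequality, applied conditionally on $D_n$, gives

$$P\big(\hat L_n(\hat J)>\hat L_n(j_n)+2t\big)\le2(1+\log_2n)e^{-2mt^2}.$$

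The right side is summable for each $t>0$, which proves the first assertion.

If $\kappa(\mu)=0$, the Cesàro means of the nonnegative numbers $e_j$ tend to zero by (14). Hence $e_j\to0$ along a set of density one. Sequences $J\to\infty$ in that set satisfy (3), and Theorem 1 applies. □

### 5.4 D. Construction of the Cantor-Type Designs

**Proof of Theorem 4.** *Step 1: a negative pattern.* The kernel $H$ takes a negative value. Indeed, orthonormality gives $H(x,y)=\int H(x,z)H(z,y)\,dz$. If $H\ge0$, this identity and continuity make the relation $H(x,y)>0$ transitive. By (5), $H$ would then be positive everywhere, contrary to (4).

Fix an integer $a$ with $2^a>2R+1$. By continuity and integer shift invariance, there are $b_1>0$ and closed dyadic cubes $U\subset(R,2^a-R)^d$ and $V\subset[0,2^a]^d$ such that $H\le-2b_1$ on $U\times V$. These cubes are disjoint by (5).

For a large integer $\ell$, let the *pattern* consist of all closed dyadic subcubes of $V$ of side $2^{a-\ell}$, together with one such subcube of $U$, called *marked*. Let $\Sigma\le2^{\ell d}$ be the number of its members. Fix $\ell$ so large that $A-2b_1(\Sigma-1)\le-b_1\Sigma$. If $\nu$ is an equally weighted mixture of probability measures, one on each member, then

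$$\int H(x,y)\,\nu(dy)\le-b_1\qquad\text{for all $x$ in the marked cube.} \tag{15}$$

All these constants depend only on $\phi$.

*Step 2: the distribution.* We pass from a closed dyadic cube to a random subcube by one of three moves.

- A *pattern move* identifies the cube with $[0,2^a]^d$ by dilation and translation, and selects a member of the pattern uniformly. It descends $\ell$ levels.
- A *full move* selects one of the $2^d$ children uniformly.
- An *idle move* selects the child at the lowest corner.

For $0<\theta<d$, put

$$p=\Big\lceil\frac{\ell d}{\min(\theta,d-\theta)}\Big\rceil,\qquad u=\frac{\theta p-\log_2\Sigma}d\in[0,p-\ell].$$

Round $i=0,1,\dots$ consists of one pattern move, then $\lfloor(i+1)u\rfloor-\lfloor iu\rfloor$ full moves, and then enough idle moves to descend $p$ levels in all. All selections are independent. After $i$ rounds, the current cube is uniformly distributed over $N_i$ distinct cubes, where

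$$N_i=\Sigma^i2^{d\lfloor iu\rfloor}\in[2^{ip\theta-d},\,2^{ip\theta}].$$

For each $v\in\{0,\dots,p-1\}$ and $y\in\{0,1\}$, take a closed dyadic starting cube of side $2^{a-v}$, these $2p$ cubes being disjoint. Select $(v,y)$ uniformly and run all rounds from the corresponding cube. Let $X$ be the limit point and let $Y=y$. Then $L^*=0$, and the classes are equally likely and separated.

Consider a support point in a starting cube with index $v$. The ball of radius $2^{a-v-ip}$ about it contains one of the $N_i$ cubes and meets at most $4^d$ of them. For large $i$ its mass is therefore of order $2^{-ip\theta}$. So $\mu$ has dimension $\theta$.

*Step 3: every level fails.* Write $J=ip+v$ with $0\le v<p$. Call the $N_i$ cubes that can be reached from the starting cube $(v,1)$ after $i$ rounds *cells*. An observation passes through a given cell with probability $\pi=1/(2pN_i)\le1/2$. Dilation by $2^J$ maps each cell to an integer translate of $[0,2^a]^d$.

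Let $G$ be the event that the test observation passes through a cell and then selects its marked cube. Then $P(G)=1/(2p\Sigma)$, and $Y=1$ on $G$.

If $x$ lies in the marked cube of a cell, then $B_J(x)$ lies in the interior of that cell. Only observations passing through that cell contribute to $T(x)=\sum_{k\le n}Z_kH_J(x,X_k)$. By (15),

$$ET(x)\le-b_1n\pi,\qquad\operatorname{Var}T(x)\le A^2n\pi .$$

Suppose first that $n\pi\ge1$. Let $\chi(z)=\min\{1,\max(0,-2z/b_1)\}$ and

$$\Gamma_J=E\big[\mathbf 1_G\,\chi\big(T(X)/(n\pi)\big)\,\big|\,D_n\big]\le\hat L_n(J).$$

The one-sided Chebyshev inequality gives $P(T(x)\le-b_1n\pi/2)\ge b_1^2/(b_1^2+4A^2)$. Hence

$$E\Gamma_J\ge\frac{b_1^2}{b_1^2+4A^2}\cdot\frac1{2p\Sigma}.$$

Replacing one observation changes $T$ by at most $2A$, and affects the marked cubes of at most two cells. So it changes $\Gamma_J$ by at most $8A/(b_1n)$.

Suppose next that $n\pi<1$. Call a cell *empty* if no training observation passes through it, and let $\Gamma_J$ be $\pi/\Sigma$ times the number of empty cells. Since $T=0$ on their marked cubes, again $\Gamma_J\le\hat L_n(J)$. Moreover,

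$$E\Gamma_J=\frac{(1-\pi)^n}{2p\Sigma}\ge\frac{4^{-n\pi}}{2p\Sigma}\ge\frac1{8p\Sigma},$$

and replacing one observation changes $\Gamma_J$ by at most $1/n$. In this case we also have $\Gamma_{J+p}\ge\Gamma_J$, because all descendants of an empty cell are empty.

Consequently $\inf_J\Gamma_J$ is a minimum over $O(\log n)$ nonrandom levels. At each of them $E\Gamma_J\ge c_3/p$, where $c_3>0$ depends only on $\phi$. The bounded differences inequality and the Borel–Cantelli lemma give, almost surely,

$$\liminf_n\inf_{J\ge0}\hat L_n(J)\ge\frac{c_3}p\ge\frac{c_3}{2\ell d}\min(\theta,d-\theta).$$

This proves (a).

*Step 4: the endpoint dimensions.* Choose values $J_1<J_2<\cdots$ of the given sequence with $J_1\ge a$ and $J_{k+1}-J_k\ge k\ell$. Start from $[0,1]^d$, and make a pattern move whenever the current side is $2^{a-J_k}$ for some $k$. At all other times make a full move if $\theta=d$, and an idle move if $\theta=0$.

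Pattern moves occupy $O(\sqrt j)$ of the first $j$ levels. The count in Step 2 then shows that the resulting design has dimension $\theta$. By (15), $\mu\{\rho_{J_k}<0\}\ge1/\Sigma$ for every $k$. So (3) fails, and Theorem 1 gives (b). □
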